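# Patchwork Distributions and Kendall's Tau: Sharp Coverage Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Ghosh and Henderson showed that patchwork distributions with $n$ cells per axis and one base copula miss a set of Spearman correlation matrices whose volume has order between $n^{-2}$ and $n^{-1}$. Their experiments favour $n^{-2}$. We show how far this behaviour extends to Kendall's tau. For any single base copula, the volume of unmatched Kendall matrices has exact order $n^{-2}\log n$ in dimension 3, $n^{-2}$ in dimensions 4 and 5, and $n^{-1}$ in every other dimension. No fixed number of base copulas improves the last rate once the dimension is large enough. For chessboard distributions, the unmatched fraction of each ray from the origin is $n^{-\alpha+o(1)}$ for some $\alpha\in[1,2]$, and every rational number in this interval occurs in some dimension.

## 1 Introduction

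How fine must a grid be before it can reproduce a given rank correlation matrix? Ghosh and Henderson (2009) asked this for their *patchwork distributions*, which divide the unit cube into $n^d$ cells and place a scaled *base copula* in each. When the base copula is independence, these are the chessboard distributions of Ghosh and Henderson (2002). The cell masses are found by mathematical programming, so the value of $n$ governs the cost.

For Spearman correlations and a single base copula, they proved that the feasible matrices left unmatched have volume of order at least $n^{-2}$ and at most $n^{-1}$. They also measured the unmatched part of random rays in dimensions 3 and 4, and found log-log slopes close to $-2$. They named Kendall's tau as another natural target, and noted that concordance probabilities can be fitted by quadratic programming, but they did not analyze that case.

We show that the rate $n^{-2}$ carries over to Kendall's tau in dimensions 4 and 5 only. Our contributions are:

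1. the exact order of the unmatched volume in every dimension, for any single base copula;
2. a lower bound of order $n^{-1}$ for any $k$ base copulas when $d>5\cdot2^{k-1}$; and
3. for chessboard distributions, a combinatorial formula for the slope along every ray, and examples with every rational slope in $[-2,-1]$.

The closest earlier work on Kendall's tau treats the two ends of the problem. McNeil et al. (2022) showed that, with no restriction on the copula, the feasible Kendall matrices form the cut polytope. Durrleman et al. (2000) and Rockel (2025) gave formulas for Kendall's tau of a given bivariate chessboard or related copula. We know of no earlier sharp coverage rates for $d\ge3$. An upper bound of order $n^{-1}$ is elementary (Lemma 1). Improving it takes new arguments, because Kendall's tau is quadratic in the cell masses and the convexity used in the Spearman case is unavailable.

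The combinatorial problem behind the slopes resembles the problem of comparable tuples studied by Loh (2015) and Gowers and Long (2021). We borrow their use of lexicographic products. Gallai colourings, which give our upper bound, were applied to Loh's problem by Wagner (2017).

Section 2 fixes notation, and Section 3 develops tools for exact matching. Sections 4 and 5 treat volumes and rays, and Section 6 lists some open questions.

## 2 Patchwork Distributions and Kendall Matrices

Fix $d\ge2$, and write $[n]=\{1,\dots,n\}$ and $M=2^{d-1}$. For $s\in\{\pm1\}^d$ let $v(s)=(s_is_j)_{i<j}$. If $U,U'$ are independent draws from a copula and $S=\operatorname{sign}(U-U')$, then the *Kendall matrix* of the copula is $\tau=E\,v(S)$, a point of $\mathbb R^{d(d-1)/2}$. It lies in the cut polytope
$$T=\operatorname{conv}\{v(s):s\in\{\pm1\}^d\}.$$
This polytope has $M$ vertices. Their average is the origin, which is an interior point.

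If $b\in\mathbb Z^d$ has odd sum, then $(b\cdot s)^2\ge1$ for all $s$. So $E(b\cdot S)^2\ge 1$ is a linear inequality in $\tau$ that is valid on $T$. We use the following facts (Deza and Laurent 1997, Chapters 26–30). The inequality defines a facet when the nonzero $|b_i|$ are, in some order, $(1,1,1)$, $(1,1,1,1,1)$ or $(2,1,1,1,1,1)$. For $3\le d\le5$ the first two types, called *triangle* and *pentagonal* facets, are the only facets. For $d=2$ the facets are given by $b=(2,\pm1)$.

A *patchwork copula of size $n$* is the law of the vector
$$U_i=(J_i-1+Z_i)/n,\qquad i=1,\dots,d.$$
Here the random cell $J\in[n]^d$ has uniform marginals and, given $J$, the vector $Z$ follows the base copula of that cell. For two independent draws,
$$S_i=\begin{cases}\operatorname{sign}(J_i-J_i')&\text{if }J_i\ne J'_i,\\ \operatorname{sign}(Z_i-Z'_i)&\text{if }J_i=J_i'.\end{cases}\tag{1}$$
We call the second case a *tie* in coordinate $i$. It has probability $1/n$. A *slab* consists of all cells with a given value of one coordinate.

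Let $T^n(\mathcal B)$ be the set of Kendall matrices of patchwork copulas of size $n$ whose base copulas come from the finite set $\mathcal B$. This set is compact. When $\mathcal B=\{B\}$ we write $T^n(B)$, or just $T^n$. To *discretize* a copula is to keep its cell masses and put $B$ in every cell.

The letters $c,C$ denote positive constants that depend on $d$, and in Section 5 on the ray and exponent under discussion. They never depend on $n$ or on the base copulas. The symbol $\asymp$ means equality up to such constants.

## 3 Modeling Power

Let the *diagonal copula* for $s$ be the uniform distribution on the diagonal of the cube with direction $s$. As McNeil et al. (2022) showed, the mixture of these copulas with weights $w_s$ has Kendall matrix $\sum w_sv(s)$. Indeed, of two independent draws, the one farther from the centre determines $v(S)$.

Such a mixture is a patchwork copula of size 2, so $T^2(\mathcal B)=T$ if $\mathcal B$ contains all $M$ diagonal copulas. Conversely, matching $v(s)$ forces $S=\pm s$ almost surely, and hence forces the diagonal base copula in every cell of positive mass. Exactly $2^{d-1}$ base copulas are therefore needed to match everything.

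For the rest of this section we fix a single base copula $B$.

**Lemma 1** *Every $\tau\in T$ at distance at least $C/n$ from $\partial T$ belongs to $T^n$.*

*Proof* By triangulating $T$, write each $\sigma\in T$ as a convex combination of vertices with weights continuous in $\sigma$. Discretize the corresponding mixture of diagonal copulas, and let $\Phi(\sigma)\in T^n$ be the resulting Kendall matrix. The map $\Phi$ is continuous. Discretizing can change $S$ only when there is a tie, so $\|\Phi(\sigma)-\sigma\|\le C/n$.

Hence $\sigma\mapsto\tau+\sigma-\Phi(\sigma)$ maps the closed ball of radius $C/n$ about $\tau$ into itself. Brouwer's theorem gives a fixed point, at which $\Phi(\sigma)=\tau$. □

Our main construction is an oriented ordinal sum. Put scaled copies of two copulas, with sides and masses $t$ and $1-t$, in opposite corners of the cube along the diagonal $s$. We call this *gluing along* $v=v(s)$. If the two Kendall matrices are $\tau_1,\tau_2$, the result has Kendall matrix
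$$t^2\tau_1+(1-t)^2\tau_2+2t(1-t)v.\tag{2}$$
If $t=m/n$, $\tau_1\in T^m$ and $\tau_2\in T^{n-m}$, then (2) belongs to $T^n$. A small glued block can therefore cancel an approximation error.

**Lemma 2** *There is a constant $C_0$ with the following property. Let $1\le m<n$ and $t=m/n$, let $\tau\in T$, let $v$ be a vertex, and put*
$$\tau'=\frac{(1+t)\tau-2tv}{1-t}.\tag{3}$$
*If $m^2\ge C_0\big(1+(n-m)^2\operatorname{dist}(\tau',T^{n-m})\big)$, then $(1-t^2)\tau\in T^n$.*

*Proof* Let $\tau_2$ be a point of $T^{n-m}$ nearest to $\tau'$, and put $\tau_1=(n-m)^2(\tau'-\tau_2)/m^2$. Then $\|\tau_1\|\le1/C_0$ and $m^2\ge C_0$, so $\tau_1\in T^m$ by Lemma 1 if $C_0$ is large. With these choices (2) equals $(1-t)^2\tau'+2t(1-t)v=(1-t^2)\tau$. □

## 4 Modeling Effort: Volumes

Let $\mathbb L$ denote Lebesgue measure. The following is the Kendall counterpart of Corollary 1 of Ghosh and Henderson (2009), with matching bounds.

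**Theorem 1** *Let $n\ge2$.*

*a) For every base copula $B$,*
$$\mathbb L\big(T\setminus T^n(B)\big)\asymp\begin{cases}n^{-2}\log n&\text{if }d=3,\\ n^{-2}&\text{if }d=4,5,\\ n^{-1}&\text{if }d=2\text{ or }d\ge6.\end{cases}$$

*b) If $\mathcal B$ has $k$ members and $d>5\cdot2^{k-1}$, then $\mathbb L(T\setminus T^n(\mathcal B))\asymp n^{-1}$.*

Thus, to miss at most a fraction $\epsilon$ of the feasible matrices with one base copula, the grid needs order $\epsilon^{-5/2}$ cells in dimension 5, and order $\epsilon^{-6}$ cells in dimension 6.

We begin with the lower bounds. Call $s$ *likely* for a copula if $P(\operatorname{sign}(Z-Z')=s)\ge2^{-d}$ for independent draws $Z,Z'$. Every copula has a likely vector $s$, and then $-s$ is likely too.

**Lemma 3** *Let $b\in\mathbb Z^d$ have odd sum, and suppose that each base copula has a likely vector $s$ with $b_is_i\ge0$ for all $i$. Let $A$ be the event that $J,J'$ have the same base copula and $\sum_{i:J_i=J_i'}|b_i|\ge2$. Then*
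$$E(b\cdot S)^2-1\ge2^{3-d}P(A).$$

*Proof* Condition on cells $J,J'$ for which $A$ holds. By (1), the outcomes $\operatorname{sign}(Z-Z')=s$ and $\operatorname{sign}(Z-Z')=-s$ give odd values of $b\cdot S$ that differ by at least 4. One of them has $(b\cdot S)^2\ge9$, and it has conditional probability at least $2^{-d}$. □

*Proof of the lower bounds in Theorem 1* The points of $T$ at which a given facet inequality has slack less than $\delta\le1$ have volume at least $c\delta$. Except when $d=3$, it is enough to bound one slack from below.

For (b), choose a likely vector $s^l$ for each base copula, $l\in[k]$. Up to sign, the vectors $(s_i^1,\dots,s_i^k)$, $i\in[d]$, take at most $2^{k-1}$ values. Some six coordinates therefore share a value, say coordinates $1,\dots,6$. After negating some of the $s^l$, they all restrict to the same vector $s$ on these coordinates. Take
$$b=(2s_1,s_2,\dots,s_6,0,\dots,0).$$
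The pair consisting of $J_1$ and the base copula of $J$ takes at most $kn$ values. So $P(A)\ge1/(kn)$ by the Cauchy–Schwarz inequality, and Lemma 3 gives the bound. The case $k=1$ gives (a) for $d\ge6$.

For $d=2$, use $b=(2s_1,s_2)$. For $d=4,5$, use $b=(s_1,s_2,s_3,0,\dots,0)$ and the bound
$$\pi:=P(J_1=J_1',\,J_2=J_2')\ge n^{-2}.$$

Now let $d=3$, so that $T$ is a tetrahedron. By reflecting axes we may assume that $(1,1,1)$ is likely. Two of the barycentric coordinates of $\tau$ are
$$w_0=P\big(S=\pm(1,1,1)\big),\qquad w_1=P\big(S=\pm(1,1,-1)\big).$$
Put $\kappa=P\big((J_1-J_1')(J_2-J_2')\ge0\big)$. Lemma 3 gives $w_0\ge\pi/8$. On the event defining $\kappa$, one of the two outcomes $\operatorname{sign}(Z-Z')=\pm(1,1,1)$ makes $S_1=S_2$. Hence $w_0+w_1\ge\kappa/8$.

Since the marginals are uniform,
$$P(J_1'\le i,J_2'\le j)\ge\frac{i+j-n}n,\qquad P(J_1'\ge i,J_2'\ge j)\ge\frac{n+2-i-j}n.$$
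It follows that $E(1+|J_1+J_2-n-1|)\le\kappa n$. By Markov's inequality, at least half the mass of $(J_1,J_2)$ lies on pairs with $1+|i+j-n-1|\le2\kappa n$. There are at most $4\kappa n^2$ such pairs, so Cauchy–Schwarz gives $\pi\ge1/(16\kappa n^2)$. Every point of $T^n$ thus satisfies
$$w_0(w_0+w_1)\ge2^{-10}n^{-2}.$$
This fails on the region where $1/(4n)\le w_1\le1/4$ and $w_0<2^{-11}/(n^2w_1)$. That region has volume at least $cn^{-2}\log n$. □

For the upper bounds we need copulas on the boundary of $T$ that discretize well. Call a face $G$ *planar* if there are pairwise nonparallel vectors $a_1,\dots,a_d\in\mathbb R^2$ such that
$$v\big(\operatorname{sign}(a_1\cdot z),\dots,\operatorname{sign}(a_d\cdot z)\big)\in G\quad\text{for almost every }z\in\mathbb R^2.$$
Three vectors in the plane *surround* the origin if it is interior to their convex hull.

**Lemma 4** *For $d=3$ every facet is planar. For $d=4,5$ every face of codimension 1 or 2 is planar.*

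*Proof* For a triangle facet, choose the three nonzero vectors $b_ia_i$ to surround the origin. This is an open condition, so all the $a_i$ can be made pairwise nonparallel. A face containing a planar face is planar, so it remains to treat a face $G$ of codimension 2 for $d=4,5$. Such a face is the intersection of two facets.

Suppose first that one of them is pentagonal. After changing signs, $b=(1,1,1,1,1)$. This facet has dimension 9 and has ten vertices, one for each split of $[5]$ into a pair and a triple. It is a simplex, so $G$ omits exactly one vertex, say the one with pair $\{1,3\}$. Let $a_1,\dots,a_5$ be the vertices of a regular pentagon centred at the origin, in order. Only splits whose pair is cyclically consecutive then occur.

Otherwise both are triangle facets, given by $b$ and $b'$. If their supports were equal, then $b\cdot s=\pm1$ and $b'\cdot s=\pm1$ would fix some product $s_is_j$. This imposes $d-1\ge3$ independent equations on $\tau$, which is too many. So the support of $b'$ contains an index $l$ outside the support of $b$. Choose the $a_i$, $i\ne l$, to suit $b$. Then choose $a_l$ so that the three nonzero vectors $b_i'a_i$ surround the origin. □

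**Lemma 5** *Every planar face $G$ contains a point $\beta$ such that, for all $\sigma\in T$, $0<\epsilon\le1/(4M)$ and $n\ge1$,*
$$\operatorname{dist}\big(\epsilon\beta+(1-\epsilon)\sigma,\,T^n\big)\le\frac C{\epsilon n^2}.$$

*Proof* We build a copula with this Kendall matrix from $O(1/\epsilon)$ blocks, and show that each block loses $O(n^{-2})$ when discretized.

Let $Y$ be uniform on the polygon $\sum_i[0,a_i^\perp]$, where $a_i^\perp$ is $a_i$ rotated by a right angle. The copula of $(a_i\cdot Y)_{i\le d}$ has a Kendall matrix $\beta\in G$. The polygon has two edges orthogonal to $a_i$. Its chords orthogonal to $a_i$ therefore have lengths bounded above and below by positive constants, and their endpoints are Lipschitz functions of $a_i\cdot Y$. It follows that for this copula
$$P(U_j\le y\mid U_i=u)\text{ is Lipschitz in }(u,y)\in[0,1]^2,\qquad i\ne j.\tag{4}$$

Write $\sigma=\sum_lw_lv_l$ with distinct vertices $v_l$ and $0<w_1\le w_2\le\cdots$. Put $y_0=0$ and $y_l=(w_1+\dots+w_l)^{1/2}$. Since $y_l-y_{l-1}=w_l/(y_l+y_{l-1})$ and $y_l^2\le Mw_l$,
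$$\epsilon(y_l-y_{l-1})^2\le\epsilon w_l\le(y_l-y_{l-1})^2.$$
By continuity, we can cut $[y_{l-1},y_l]$ into at most $\lceil1/\epsilon\rceil$ pieces whose squared lengths sum to $\epsilon w_l$.

Go through all the pieces from left to right. For a piece $[y,y+h]\subseteq[y_{l-1},y_l]$, glue a copy of the polygon copula of side $h$ along $v_l$ to the cube of side $y$ built so far. This adds
$$h^2\beta+\big((y+h)^2-y^2-h^2\big)v_l$$
to the final Kendall matrix. The total is $\epsilon\beta+(1-\epsilon)\sigma$, and there are at most $C/\epsilon$ blocks.

Now discretize. Let $A_i$ be the event of a tie in coordinate $i$. If exactly one of $A_i,A_j$ occurs, then the discretized product $S_iS_j$ has mean zero given the cells, by (1). So entry $(i,j)$ changes by at most
$$\big|E[S_iS_j;A_i]\big|+\big|E[S_iS_j;A_j]\big|+2P(A_i\cap A_j),\tag{5}$$
where $S$ refers to the copula before discretization.

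Split $A_i$ according to the slab containing both draws. Each of these events has probability $n^{-2}$. At most $C/\epsilon$ slabs meet more than one block, and together they contribute at most $C/(\epsilon n^2)$.

Consider a slab that meets a single block, of side $h$, and condition on values of $U_i,U_i'$ in that slab. By (4), the conditional distribution functions of $U_j,U_j'$ differ by at most $C/(hn)$ and have densities at most $C/h$. For independent variables with continuous distribution functions $F_1,F_2$, the sign of their difference has mean $2\int(F_2-F_1)\,dF_1$. Hence the conditional values of $|ES_j|$ and $P(A_j)$ are both at most $C/(hn)$. The block has at most $hn$ such slabs, so it contributes at most $C/n^2$.

The same argument applies to $A_j$. Thus (5) is at most $C/(\epsilon n^2)$. □

**Lemma 6** *Let $g$ be the average of the vertices of a planar face. There is a constant $C_1$ such that $\lambda g+(1-\delta-\lambda)\sigma_0\in T^n$ whenever $\sigma_0\in T$, $\delta,\lambda>0$, $\delta+\lambda\le1$ and $\delta\lambda\ge C_1/n^2$.*

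*Proof* Let $m=\lceil C_2\lambda^{-1/2}\rceil$ and $t=m/n$, where $C_2\ge1$ is chosen below. Then $t^2\le4C_2^2\delta/C_1$. If $C_1$ is large compared with $C_2$, we have $t^2\le\delta$ and $t\le1/(4M)$. Since $0\in T$, the target equals $(1-t^2)\tau$, where $\tau$ is a convex combination of points of $T$ with weight at least $\lambda$ on $g$.

The point $g$ gives weight at least $1/M$ to each vertex of its face. It is therefore a convex combination with weight $1/M$ on the point $\beta$ of Lemma 5. So $\tau=\epsilon\beta+(1-\epsilon)\sigma$ with $\epsilon=\lambda/(8M)$ and $\sigma\in T$.

Let $v$ be a vertex with weight at least $1/M$ in $\sigma$. Since $(1-\epsilon)/M\ge2t$, the point (3) has the form $\tau'=\epsilon'\beta+(1-\epsilon')\sigma'$ with $\sigma'\in T$ and $\epsilon\le\epsilon'\le2\epsilon$. Lemma 5 gives $(n-m)^2\operatorname{dist}(\tau',T^{n-m})\le C/\lambda$. Lemma 2 now applies if $C_2$ is large. □

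*Proof of the upper bounds in Theorem 1* Lemma 1 gives all the bounds of order $n^{-1}$.

For $3\le d\le5$, take the barycentric subdivision of $T$. Each of its finitely many simplices has vertices $g_0=0,g_1,g_2,\dots$, where $g_j$ is the average of the vertices of a face of codimension $j$. Let $\lambda_0,\lambda_1,\dots$ be barycentric coordinates in that simplex. By Lemmas 4 and 6, an unmatched point satisfies
$$\lambda_0\lambda_1<C_1n^{-2}\quad(d=3),\qquad\lambda_0\max(\lambda_1,\lambda_2)<C_1n^{-2}\quad(d=4,5).$$
Under Lebesgue measure, $(\lambda_0,\lambda_1,\lambda_2)$ has a bounded density on $[0,1]^3$. So the first set has volume $O(n^{-2}\log n)$. The second has volume $O(n^{-2})$, because $1/\max(\lambda_1,\lambda_2)$ is integrable on the unit square. □

## 5 Modeling Effort: Rays

We now study the quantity measured in the experiments of Ghosh and Henderson (2009), again for Kendall's tau. As in those experiments, the base copula in this section is independence. For $\tau\in\partial T$, the unmatched fraction of the ray is
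$$\gamma_n(\tau)=1-\max\{r\ge0:r\tau\in T^n\}.$$

A *completion* of a pair of cells $j,j'$ is a sign vector $s$ with $s_i=\operatorname{sign}(j_i-j_i')$ whenever $j_i\ne j'_i$. Given a nonempty proper face $F$, call two cells *compatible* if $v(s)\in F$ for all their completions $s$. No cell is compatible with itself. Let $N_F(n)$ be the largest number of pairwise compatible cells in $[n]^d$.

**Theorem 2** *For chessboard copulas the following hold.*

*a) For each nonempty proper face $F$, the limit $\alpha=\lim_{n\to\infty}\log N_F(n)/\log n$ exists and lies in $[1,2]$. For $\tau$ in the relative interior of $F$,*
$$cn^{-\alpha}\le\gamma_n(\tau)\le n^{-\alpha+o(1)}.$$

*b) For every rational $\alpha\in[1,2]$ there are a dimension $d$ and a face $F$ such that $\gamma_n(\tau)\asymp n^{-\alpha}$ for each $\tau$ in the relative interior of $F$.*

The link between $\gamma_n$ and $N_F$ is the next lemma. Its main difficulty is that a compatible set need not have uniform marginals. We balance it with a zero-sum argument, following the method of Alon et al. (1984) for finding regular subgraphs.

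**Lemma 7** *Let $\tau$ be in the relative interior of $F$. Then $\gamma_n(\tau)\ge c/N_F(n)$. If $1\le a<2$ and $N_F(n)\ge cn^a$ for all $n$, then $\gamma_n(\tau)\le Cn^{-a}$.*

*Proof* Choose a linear functional $\ell$ with $\ell\le1$ on $T$ and equality exactly on $F$. Given $J,J'$, each completion has probability at least $2^{-d}$. So a chessboard copula with Kendall matrix $r\tau$ satisfies
$$1-r=E\big[1-\ell(v(S))\big]\ge c\,P(J,J'\text{ are not compatible}).$$
In a graph with clique number $N$, two independent, identically distributed vertices are adjacent with probability at most $1-1/N$ (Motzkin and Straus 1965). This proves the first claim.

For $a=1$ the second claim follows from Lemma 1. For $a>1$ we take three steps.

*Step 1: approaching the face.* We show that $\Delta(n):=n^2\operatorname{dist}(T^n,F)\le Cn^{2-a}$. Let $n$ be large, put $k=\lfloor n/(4d)\rfloor$, and take $N=N_F(k)\ge4dk$ compatible cells in $[k]^d$. Let $q$ be the power of 2 with $N/(4dk)<q\le N/(2dk)$.

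For a prime power $q$, any sequence of more than $h(q-1)$ elements of $(\mathbb Z/q\mathbb Z)^h$ has a nonempty subsequence with sum zero (Olson 1969). Apply this with $h=dk$, representing each cell by the indicator vector of the slabs that contain it. A largest zero-sum subset $X$ omits at most $dk(q-1)$ cells, so $|X|\ge N/2$. Every slab contains a multiple of $q$ cells of $X$.

In each coordinate, sort $X$, cut the list into consecutive runs of length $q$, and replace the coordinate by the index of its run. No run contains two different values, so all strict inequalities are preserved. The new cells are therefore pairwise compatible. They lie in $[m]^d$, where $m=|X|/q$ satisfies
$$n/8\le dk\le m<4dk\le n,$$
and each slab contains exactly $q$ of them.

Equal masses on these cells define a chessboard copula with $P(v(S)\notin F)\le2/N$. Thus $\Delta(m)\le Cn^{2-a}$. Gluing along a vertex of $F$ gives $\Delta(n)\le\Delta(m)+\Delta(n-m)$. Since $n-m\le7n/8$ and $a<2$, iterating gives a geometric series and the claimed bound.

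*Step 2: approaching a given point.* Let $F_\eta$ be the set of convex combinations of the vertices of $F$ with all weights at least $\eta$. Choose $0<\eta\le1/(3M)$ with $\tau\in F_{2\eta}$. We show that
$$\Delta^*(n):=\max_{\sigma\in F_\eta}n^2\operatorname{dist}(\sigma,T^n)\le Cn^{2-a}.$$
For $n\ge1/\eta$, put $m=\lfloor\eta n\rfloor$ and $t=m/n\in[\eta/2,\eta]$. Let $\rho$ be a point of $F$ nearest to $T^m$. Given $\sigma\in F_\eta$, let $v$ be its vertex of largest weight, and define $\sigma'$ by
$$\sigma=t^2\rho+(1-t)^2\sigma'+2t(1-t)v.$$
The weight of $v$ in $\sigma'$ is at least $1/M-2t\ge\eta$. Every other weight is at least $(\eta-t^2)/(1-t)^2\ge\eta$. So $\sigma'\in F_\eta$, and (2) gives $\Delta^*(n)\le\Delta(m)+\Delta^*(n-m)$. Iterating again gives a geometric series.

*Step 3: matching exactly.* Take $m=\lceil C_3n^{1-a/2}\rceil$ and any vertex $v$ of $F$. For large $n$ the point (3) lies in $F_\eta$. If $C_3$ is large, Step 2 and Lemma 2 give $\gamma_n(\tau)\le m^2/n^2\le Cn^{-a}$. □

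*Proof of Theorem 2(a)* If $v(s)\in F$, the cells along the diagonal $s$ are compatible, so $N_F(n)\ge n$. Choose a pair of coordinates on which the functional $\ell$ above has a nonzero coefficient. Then $\ell(v(s))$ is not constant as those two signs vary with the others fixed. So compatible cells cannot tie in both coordinates, and $N_F(n)\le n^2$.

Given compatible sets $X\subseteq[m]^d$ and $X'\subseteq[n]^d$, the cells $(n(j_i-1)+j_i')_{i\le d}$ with $j\in X$ and $j'\in X'$ are compatible. Hence $N_F(mn)\ge N_F(m)N_F(n)$. Since $N_F$ is nondecreasing, $\log N_F(n)/\log n$ converges to its supremum $\alpha$. In particular, $N_F(n)\le n^\alpha$. Now apply Lemma 7, with $a=1$ if $\alpha=1$ and with every $a\in(1,\alpha)$ otherwise. □

We turn to the examples. Write a rational number in $(1,2)$ as
$$\alpha=\frac{2K}{2K-p},\qquad1\le p\le K-1.$$
We first describe an infinite system of triangle constraints, and then extract a finite face from it.

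Call a unit vector in $\mathbb R^2$ *rational* if it is parallel to an integer vector. Let
$$\mathcal A=\{(\pm1,0),(0,\pm1)\},\qquad\mathcal R=\{(\pm1,\pm\sqrt2)/\sqrt3\}.$$
Let $V$ be the set of vectors $f=(f_1,\dots,f_K)\in\mathbb R^{2K}$ in which each *block* $f_k$ is a rational unit vector or a member of $\mathcal R$, and at least $p$ blocks are rational. Let $V_0$ be the finite subset with exactly $p$ blocks in $\mathcal A$ and the rest in $\mathcal R$. It has the following property.

> (P) For any three of the $2K$ positions and any three signs, some $f\in V_0$ has nonzero entries with those signs in those positions.

Indeed, at most one block contains two of the positions, which leaves at least $K-1\ge p$ blocks with room for a zero.

A triple $f,g,h\in V$ is a *clause* if, for every $k$, either $f_k,g_k,h_k$ surround the origin or two of them are opposite members of $\mathcal R$. A function $\chi:V\to\{\pm1\}$ is *odd* if $\chi(-f)=-\chi(f)$. A signed standard basis vector $e$ of $\mathbb R^{2K}$ is a *label* of $\chi$ if
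$$\chi(f)=\operatorname{sign}(f\cdot e)\quad\text{for all }f\in V_0\text{ with }f\cdot e\ne0.$$

The next lemma is a relative of Arrow's impossibility theorem. Its central step adapts the pivotal voter argument of Barberà (1980).

**Lemma 8** *An odd function $\chi$ that is nonconstant on every clause has a label.*

*Proof* The vectors with all blocks rational are dense in the torus of $K$-tuples of unit vectors. Let $W_+$ and $W_-$ be the sets of points of the torus that have a neighbourhood on which $\chi$, where defined, is identically $+1$ or $-1$ respectively. These sets are open and disjoint, and $W_-=-W_+$.

Their union $W$ is dense. To see this, take three members of $V$ in a product of short arcs, pairwise different in every block. Two of them, $f$ and $g$, have the same value. If each block of $h\in V$ lies strictly between the corresponding blocks of $f$ and $g$, then $(f,g,-h)$ is a clause. So $\chi(h)=\chi(f)$ throughout an open box.

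We also have the following.

> (Q) Neither $W_+$ nor $W_-$ contains $f,g,h$ with $0\in\operatorname{conv}\{f_k,g_k,h_k\}$ for all $k$.

This holds because an arbitrarily small perturbation turns such a triple into a clause.

Call block $k$ *pivotal* if some $f\in W_+$ and $f'\in W_-$ differ only in that block. Suppose a second block is also pivotal, with witnesses $g\in W_+$ and $g'\in W_-$. Define $h$ by
$$h_k=-g_k=-g_k',\qquad h_j=-f_j=-f_j'\quad(j\ne k).$$
After perturbing these common blocks slightly, we may assume $h\in W$. Then one of $(f,g,h)$ and $(f',g',h)$ contradicts (Q). So there is a $k$ such that no block other than $k$ is pivotal.

Suppose that $f\in W_+$ and $g\in W_-$ have $f_k=g_k$. Perturb them, keeping this equality, so that every vector formed by taking each block from $f$ or from $g$ lies in the dense open set $W$. Changing $f$ to $g$ one block at a time then reveals a pivotal block other than $k$, which is impossible. Hence the projection $O$ of $W_+$ on block $k$ is disjoint from $-O$, and $W_+=\{f\in W:f_k\in O\}$.

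If the origin were in the convex hull of the open set $O$, three points of $O$ would surround it. By density of $W$ we could then find three points of $W_+$ that surround the origin in every block, contrary to (Q). So $O\subseteq\{w:w\cdot u>0\}$ for some $u\ne0$.

Given $f\in V$ with $f_k\cdot u>0$, choose $g,h\in V\cap W$ whose blocks lie close to those of $-f$, on opposite sides. They form a clause with $f$, and they lie in $W_-$, so $\chi(f)=1$. By oddness,
$$\chi(f)=\operatorname{sign}(f_k\cdot u)\quad\text{whenever }f_k\cdot u\ne0.\tag{6}$$

Suppose next that $w\in\mathcal R$ is orthogonal to $u$. Let $f,f'\in V$ have $f_k=f_k'=w$, and suppose $f_j,f_j'$ are nonparallel for $j\ne k$. There is a clause $(f,-f',h)$ with $h_k\cdot u>0$, so $\chi(f)=1$ implies $\chi(f')=1$. By symmetry, $\chi(f)=\chi(f')$. Any two members of $V$ with $k$th block $w$ can be compared in this way with a common third. So $\chi$ is constant on them.

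By tilting $u$ slightly if necessary, we obtain $u'$ such that $\chi(f)=\operatorname{sign}(f_k\cdot u')$ whenever $f_k\in\mathcal R$. The two lines orthogonal to members of $\mathcal R$ cut the plane into four open sectors. The sector containing $u'$ contains exactly one $e\in\mathcal A$. Since $u$ lies in its closure, $e\cdot u>0$. Together with (6), this shows that $e$, placed in block $k$, is a label. □

*Proof of Theorem 2(b)* For $\alpha=1$, take $d=2$ and a vertex $F$. Then $N_F(n)=n$, and Lemma 7 applies. For $\alpha=2$, take a facet in dimension 3, and use Lemmas 4, 6 and 7. For $\alpha=2K/(2K-p)$, Lemma 7 reduces the task to finding a face with $N_F(n)\asymp n^\alpha$.

*The face.* Having a label depends on finitely many values of $\chi$. By Lemma 8 and compactness of $\{\pm1\}^V$, there is a finite nonempty list of clauses such that every odd function that is nonconstant on each of them has a label. Let $V_1=-V_1$ be a finite subset of $V$ containing $V_0$ and the members of these clauses.

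Index the $d$ coordinates by one representative of each pair $\pm f$ in $V_1$. Sign vectors $s$ then correspond to odd functions $\chi$ on $V_1$. No two members of a clause are equal or opposite, as one sees from a rational block. So each listed clause gives a triangle inequality
$$(\chi(f)+\chi(g)+\chi(h))^2\ge1.$$
Let $F$ be the proper face on which all of these are tight. Every $s$ with $v(s)\in F$ has a label.

*A large compatible set.* To each $z=(z_1,\dots,z_K)\in([m]^2)^K$ assign a cell. Its coordinate $f$ is the lexicographic rank of $(f_1\cdot z_1,\dots,f_K\cdot z_K)$ among all values of this vector. A rational block takes at most $Cm$ values, and any block takes at most $m^2$. So all ranks are at most $Cm^{2K-p}$.

Let $z\ne z'$ first differ in block $k$. Every completion of their cells satisfies
$$\chi(f)=\operatorname{sign}\big(f_k\cdot(z_k-z_k')\big)$$
whenever the inner product is nonzero. No member of $\mathcal R$ is orthogonal to a nonzero integer vector, so on each clause these inner products take both a positive and a negative value. The cells are therefore compatible. In particular $F$ is nonempty, and there are $m^{2K}$ distinct cells. Thus $N_F(n)\ge cn^\alpha$.

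*A colouring.* Now take any compatible set in $[n]^d$. By (P), two different labels prescribe opposite signs in at least two coordinates. The completions of a pair of cells are connected by changes of one sign, so they all have the same unique label $e$. Whenever $f\in V_0$ has $f\cdot e\ne0$, the two cells must therefore differ in the coordinate indexed by $\pm f$, in the direction prescribed by $e$.

Colour the pair by the position in $[2K]$ at which $e$ is nonzero. A pair of colour $r$ can tie in a coordinate $f\in V_0$ only if $f$ vanishes at position $r$.

No triangle of cells has three different colours. Otherwise, (P) would give an $f\in V_0$ having positive inner product with the labels of its three cyclically ordered pairs. That coordinate would then be strictly monotone around a cycle.

We use the following theorem of Gallai (1967); see Gyárfás and Simonyi (2004). If an edge-coloured complete graph on at least two vertices has no three-coloured triangle, then its vertices can be split into at least two parts so that each two parts are joined in a single colour, and at most two colours occur between parts.

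*An entropy bound.* Put $\theta=p/(2K)$. Each position is zero in exactly a fraction $\theta$ of the members of $V_0$. For a random member $X$ of the compatible set, write $X_f$ for its coordinate indexed by $\pm f$. We claim that Shannon entropy satisfies
$$\sum_{f\in V_0}H(X\mid X_f)\le\theta|V_0|\,H(X).\tag{7}$$
We use induction on the size of the set, the case of one cell being trivial. Take Gallai's partition, with the colours between parts contained in $\{r,r'\}$, $r\neq r'$. Let $Y$ be the part containing $X$. Then
$$H(X\mid X_f)=H(Y\mid X_f)+H(X\mid X_f,Y).$$
By induction within the parts, the last terms sum to at most $\theta|V_0|H(X\mid Y)$. It remains to show that
$$\sum_{f\in V_0}H(Y\mid X_f)\le\theta|V_0|\,H(Y).\tag{8}$$

If $f$ vanishes at neither $r$ nor $r'$, then $X_f$ determines $Y$ and its term is zero. If $f$ vanishes at both, its term is at most $H(Y)$. Equally many members of $V_0$ vanish at $r$ but not $r'$, and at $r'$ but not $r$. Match these in pairs $f,g$. Exactly $\theta|V_0|$ members vanish at $r$, so (8) follows if each pair satisfies
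$$H(Y\mid X_f)+H(Y\mid X_g)\le H(Y).\tag{9}$$

Inequality (9) is the subadditivity of graph entropy (see Csiszár et al. 1990), and we include its proof. The parts meeting a level set of $X_f$ are pairwise joined in colour $r$. Those meeting a level set of $X_g$ are pairwise joined in colour $r'$. So at most one part meets both of two such level sets.

Let $\mu(y)$ be the total probability of the level sets of $X_f$ that meet part $y$, and define $\nu(y)$ likewise for $X_g$. The preceding observation gives $\sum_y\mu(y)\nu(y)\le1$. Given $Y=y$, the variable $X_f$ lies in a set of unconditional probability $\mu(y)$. So its mutual information with $Y$ satisfies $I(Y;X_f)\ge-E\log\mu(Y)$, and similarly for $g$. By Gibbs' inequality,
$$I(Y;X_f)+I(Y;X_g)\ge-E\log\big(\mu(Y)\nu(Y)\big)\ge H(Y).$$
This is (9), and (7) is proved.

Finally, let $X$ be uniform on a largest compatible set. By (7), some $f$ has
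$$\log n\ge H(X_f)=H(X)-H(X\mid X_f)\ge(1-\theta)\log N_F(n).$$
Since $1-\theta=1/\alpha$, we obtain $N_F(n)\le n^\alpha$. □

## 6 Conclusions

For Kendall's tau, the coverage rate of patchwork distributions is set by the way faces of the cut polytope respond to ties. With one base copula, the unmatched volume has order $n^{-2}$ only in dimensions 4 and 5. From dimension 6 onward there are facets that a tie in a single coordinate can violate, and the rate falls to $n^{-1}$. This gives a separate reason for the advice of Ghosh and Henderson (2009) to stay within five dimensions. Along individual rays, chessboard distributions exhibit every rational exponent between 1 and 2.

Our construction in Theorem 2(b) gives no explicit bound on the dimension. We also do not know whether an exponent can be irrational, or whether an exponent strictly between 1 and 2 can occur on a facet, where randomly sampled rays would detect it.
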